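Claude

*Autonomous unpublished manuscript*

UDC 519.251.1

*MATHEMATICS*

# STOCHASTIC APPROXIMATION IN HILBERT SPACE WITH A FIXED LAW OF SEARCH DIRECTIONS

**Abstract.** We study the local search process of Vaisbord and Yudin when its directions are drawn from one fixed nondegenerate law, with no condition on their angle to the gradient. Suppose the functional is bounded below, coercive and of class $C^2$, with bounded Hessian and nondegenerate stationary points. If its gradient satisfies condition $(S)_+$, the process converges in norm to a local minimum with probability one. Without $(S)_+$ this is false for every fixed law, even for a functional with a single stationary point that meets all the assumptions of Vaisbord and Yudin.

**1°.** Let $H$ be a real separable Hilbert space of infinite dimension, and let $f$ be a differentiable functional on $H$, bounded below, with

$$\|\nabla f(x)-\nabla f(x')\|\le K\|x-x'\|. \tag{1}$$

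A measurement at $x$ returns $f(x)+y$. The errors $y$ of different measurements are independent and have a common bounded density $p$.

Vaisbord and Yudin <sup>(1)</sup> minimize such a functional by alternating random jumps with a local process, which compares two measurements along a random unit direction $\xi_n$. They obtain convergence of the local process to the level of a stationary point from the angle condition

$$\mathsf P\{|(\xi_n,\nabla f(X_n))|>\alpha\|\nabla f(X_n)\|\}>\beta ,\qquad \alpha,\beta>0. \tag{2}$$

They remark that the law of $\xi_n$ then has, in general, to vary with $X_n$. Indeed, for a fixed law $Q$ and an orthonormal sequence $e_j$ we have $Q\{|(\xi,e_j)|>\alpha\}\to0$. Thus (2) presupposes knowledge of the gradient, which the method is meant to do without.

We ask what the local process does when the law is fixed once and for all. The answer involves condition $(S)_+$ from the theory of monotone operators (see <sup>(2)</sup>), in which $\rightharpoonup$ denotes weak convergence:

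$$x_j\rightharpoonup x,\quad \limsup_j\,(\nabla f(x_j),x_j-x)\le0\quad\Longrightarrow\quad \|x_j-x\|\to0 . \tag{3}$$

It holds whenever $\nabla f$ is the sum of a strongly monotone map and a compact map, so it admits multiextremal functionals.

The closest earlier results known to us are the following. Goldstein's Kiefer–Wolfowitz procedure <sup>(3)</sup> takes a growing number of measurements per step. Fixed laws have been studied for quadratic functionals <sup>(4,5)</sup> and for convex learning problems with random features <sup>(6,7)</sup>. Peixoto, Csillag, da Costa and Saporito <sup>(8)</sup> bound the expected error for general convex functionals, using batches of exact directional derivatives and a specially constructed law. The nonconvex particle method of <sup>(9)</sup> assumes that the minimum lies in a given finite-dimensional subspace. Below, the functional need not be convex, the law is any nondegenerate one, and each step uses two noisy values.

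**2°.** Let $Q$ be a probability law on the unit sphere of $H$ which is *nondegenerate*, that is, not concentrated on a proper closed subspace. The operator

$$Ce=\int(e,\xi)\,\xi\,Q(d\xi)$$

is positive and injective, and has trace one. We consider the process of <sup>(1)</sup> in the absence of jumps:

$$X_{n+1}=X_n-h_n\xi_n\operatorname{sign}\,[f(X_n+c_n\xi_n)-f(X_n)+y_n'-y_n]. \tag{4}$$

Here $X_1$ has an arbitrary law, the $\xi_n$ have law $Q$, and $X_1,\xi_n,y_n,y_n'$ are all independent. The steps are

$$h_n=hn^{-1/2-\delta},\quad c_n=cn^{-r};\qquad h,c,\delta,r>0,\quad \delta+r<\tfrac12<\delta+3r . \tag{5}$$

This range contains the one used in <sup>(1)</sup>. We call $f$ *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

**Theorem 1.** *Let $f$ be bounded below and satisfy (1). With probability one, $f(X_n)$ has a finite limit $f_\infty$ and*

$$\nabla f(X_n)\rightharpoonup0,\qquad \liminf_n|(\nabla f(X_n),X_n)|=0 . \tag{6}$$

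*Moreover, with probability one:*

*(a) if $f$ is convex, then $f_\infty=\inf f$;*

*(b) if $f$ is coercive and satisfies (3), then a subsequence of $X_n$ converges in norm to a stationary point, at which $f=f_\infty$.*

**Theorem 2.** *Under the conditions of Theorem 1(b), let $f\in C^2$, and let $f''$ be boundedly invertible at every stationary point. Then with probability one the whole sequence $X_n$ converges in norm to a point of strict local minimum of $f$.*

**Theorem 3.** *Fix $Q$, $p$, the steps (5), the law of $X_1$, and $\varepsilon>0$. There exist a coercive functional $f\in C^\infty$ with bounded first and second derivatives, a point $X^*$ with $f''(X^*)$ boundedly invertible, and a number $m>0$ such that, for all $x$,*

$$\|\nabla f(x)\|\ge m\min(1,\|x-X^*\|),\qquad f(x)-f(X^*)\ge m\min(1,\|x-X^*\|^2), \tag{7}$$

*and nevertheless*

$$\mathsf P\{\|X_n-X^*\|\ge1\ \text{ for all } n\}\ge1-\varepsilon .$$

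The functional of Theorem 3 satisfies every hypothesis of Theorem 2 except (3). It also satisfies conditions (1)–(4) of <sup>(1)</sup>, with the limits at infinity read as lower limits. On the stated event both $\|\nabla f(X_n)\|$ and $f(X_n)-f(X^*)$ stay away from zero. So for the local process the angle condition cannot simply be deleted, but it can be replaced by (3).

As an example for Theorem 2, take $H=H_0^1(0,1)$ and

$$f(x)=\int_0^1\left[\tfrac12\dot x^2+V(x)\right]dt-(b,x),$$

where $V\in C^2$ is bounded below and $V''$ is bounded. The gradient is the identity plus a compact $C^1$ map. By the Sard–Smale theorem <sup>(10)</sup>, the regular values of such a map form a residual set. Hence Theorem 2 applies for a residual set of $b\in H$, however many wells $V$ has.

**3°.** We prove Theorem 1. On average, (4) moves along $-C\nabla f$. The usual Lyapunov function for this motion, $\|C^{-1/2}(x-X^*)\|^2$, is unavailable even for convex $f$, because $\int\|C^{-1/2}\xi\|^2\,dQ=\infty$. The second relation in (6) takes its place.

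Put $\psi(t)=\mathsf E\operatorname{sign}(t+y'-y)$. This function is odd, and $\psi'(t)=2\int p(s)p(s+t)\,ds$. Since $p\in L^2$, the derivative is continuous and $0\le\psi'\le\kappa$, where $\kappa=\psi'(0)>0$. Put $a_n=\kappa h_nc_n$. By (5),

$$\sum a_n=\infty,\qquad \sum h_n^2<\infty,\qquad \sum a_nc_n^2<\infty .$$

Let $\mathsf E_n$ denote expectation conditional on the history before $\xi_n,y_n,y_n'$ are drawn. Then

$$X_{n+1}=X_n+d_n(X_n)+\zeta_n,\qquad d_n(x)=-h_n\int\psi\big(f(x+c_n\xi)-f(x)\big)\,\xi\,Q(d\xi), \tag{8}$$

where $\mathsf E_n\zeta_n=0$, $\|\zeta_n\|\le2h_n$ and $\mathsf E_n(\zeta_n,e)^2\le h_n^2(Ce,e)$.

Write $u=(\nabla f(X_n),\xi)$ and $g_n=\|C^{1/2}\nabla f(X_n)\|$, so that $g_n^2=\int u^2dQ$. By (1), the argument of $\psi$ in $d_n(X_n)$ equals $c_nu+u'$ with $|u'|\le Kc_n^2/2$. The Cauchy–Schwarz inequality in $L^2(Q)$ gives, for all $e\in H$,

$$|(e,d_n(X_n))|\le\sigma_n\|C^{1/2}e\|,\qquad \sigma_n=a_n(g_n+Kc_n/2). \tag{9}$$

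For a given $R>0$ put

$$\omega_n=\sup_{0<|t|\le Rc_n}\left(1-\frac{\psi(t)}{\kappa t}\right).$$

Then $\omega_1<1$ and $\omega_n\downarrow0$. If $\|\nabla f(X_n)\|\le R$, the same argument gives

$$|(e,\,d_n(X_n)+a_nC\nabla f(X_n))|\le a_n(Kc_n/2+\omega_ng_n)\|C^{1/2}e\|. \tag{10}$$

Next we have

$$u\,\psi(c_nu+u')\ge u\,\psi(c_nu/2)-\kappa K^2c_n^3 .$$

For $|u|\ge Kc_n$ this follows from the monotonicity of $\psi$, and for $|u|<Kc_n$ from its Lipschitz bound. Together with (1) it yields

$$\mathsf E_nf(X_{n+1})\le f(X_n)-D_n+\beta_n, \tag{11}$$

$$D_n=h_n\int u\,\psi(c_nu/2)\,dQ\ge0,\qquad \beta_n=K^2a_nc_n^2+Kh_n^2/2 .$$

Here $\sum\beta_n<\infty$, and

$$D_n\ge\tfrac12(1-\omega_1)a_ng_n^2\quad\text{if }\|\nabla f(X_n)\|\le R. \tag{12}$$

Conditionally on $X_1$, the sequence $f(X_n)-\inf f+\sum_{k<n}D_k+\sum_{k\ge n}\beta_k$ is a nonnegative supermartingale. Hence, with probability one, $f(X_n)$ converges and $\sum D_n<\infty$. Since $\|\nabla f\|^2\le2K(f-\inf f)$, the gradients are bounded along the trajectory. Therefore (12) and (9) give

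$$\sum a_ng_n^2<\infty,\qquad \sum\sigma_n^2/a_n<\infty . \tag{13}$$

The martingale $\sum_{k<n}\zeta_k$ is bounded in $L^2$, so it converges in norm with probability one.

The remaining step is deterministic. The separation of the noise from a part lying in $C^{1/2}H$ has a precedent in <sup>(6)</sup>. The choice of a subsequence follows Jones's argument for projection pursuit <sup>(11)</sup>.

**Lemma.** *Let $X_n=W_n+\sum_{k<n}d_k$, where $W_n$ converges in norm and $|(e,d_n)|\le\sigma_n\|C^{1/2}e\|$ for all $e$. Suppose that $\nabla f(X_n)$ is bounded and that (13) holds for some $a_n>0$ with $\sum a_n=\infty$. Then (6) holds.*

*Proof.* Given $n$, let $n'$ be the first index with $a_n+\dots+a_{n'}\ge1$. Since $\|d_j\|\le\sigma_j$, for $n\le k\le n'$ we have

$$\|X_k-X_n\|\le\|W_k-W_n\|+\Big(\sum_{j\ge n}\sigma_j^2/a_j\Big)^{1/2}.$$

For at least one such $k$ we have $g_k^2\le\sum_{j\ge n}a_jg_j^2$. As $|g_k-g_n|\le K\|X_k-X_n\|$, it follows that $g_n\to0$. The range of $C^{1/2}$ is dense and the gradients are bounded, so $\nabla f(X_n)\rightharpoonup0$. Consequently $(\nabla f(X_n),W_n)\to0$.

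Put $t_n=a_1+\dots+a_n$. Then

$$\Big|\Big(\nabla f(X_n),\sum_{k<n}d_k\Big)\Big|\le g_n\sum_{k<n}\sigma_k\le(t_ng_n^2)^{1/2}\Big(\sum_k\sigma_k^2/a_k\Big)^{1/2}.$$

The series $\sum a_n/t_n$ diverges, while $\sum a_ng_n^2$ converges. Hence $\liminf t_ng_n^2=0$. ∎

This proves (6). Take a subsequence along which $(\nabla f(X_n),X_n)\to0$. Along it,

$$(\nabla f(X_n),X_n-x)\to0\quad\text{for every }x\in H .$$

If $f$ is convex, the left side is at least $f(X_n)-f(x)$, which proves (a). If $f$ is coercive, then $X_n$ is bounded, and a further subsequence has a weak limit $x$. By (3) it converges in norm. Thus $f(x)=f_\infty$, and $\nabla f(x)=0$ by (6). Theorem 1 is proved.

**4°.** We turn to Theorem 2 and show first that the whole sequence converges. Fix a trajectory for which Theorem 1 holds. Move the stationary point given by (b) to the origin, and let $f(0)=0$, so that $f(X_n)\to0$.

Put $A=f''(0)$ and $\mu=\|A^{-1}\|^{-1}$. Let $\Pi_-$ be the orthogonal projection onto the negative spectral subspace of $A$. Choose $\eta>0$ so that

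$$\mu_1=\mu-\eta-(\mu+K)\eta^2/\mu^2>0 .$$

Let $s>0$ be so small that $\|\nabla f(x)-Ax\|\le\eta\|x\|$ for $\|x\|\le2s$.

The rank of $\Pi_-$ is finite. Otherwise its range would contain an orthonormal sequence $e_j$. We would have $se_j\rightharpoonup0$ and $(\nabla f(se_j),se_j)\le(\eta-\mu)s^2<0$, contrary to (3). By (6), therefore, $\|\Pi_-\nabla f(X_n)\|\to0$.

For $\|x\|\le2s$,

$$\mu\|\Pi_-x\|\le\|\Pi_-\nabla f(x)\|+\eta\|x\|,\qquad 2f(x)\ge(\mu-\eta)\|x\|^2-(\mu+K)\|\Pi_-x\|^2 .$$

If infinitely many $X_n$ lay in the layer $s\le\|x\|\le2s$, these inequalities would give $\limsup2f(X_n)\ge\mu_1s^2>0$. So the layer is visited finitely often. The steps tend to zero and the origin is a cluster point, so $\|X_n\|<s$ for all large $n$. Since $s$ is arbitrarily small, $X_n\to0$.

**5°.** The stationary points are isolated, hence countable. To finish Theorem 2 it suffices to fix one of them, again the origin, at which $(Ax,x)<0$ for some $x$, and to show that $\mathsf P\{X_n\to0\}=0$.

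In finite dimension, results of this kind go back to Pemantle <sup>(12)</sup> and to Brandière and Duflo <sup>(13)</sup>. To handle the bias of the finite differences we compare two copies of the process, a device used for perturbed gradient descent in <sup>(14)</sup>.

The compact operator $L=-CA$ has the same nonzero spectrum as the self-adjoint operator $S=-C^{1/2}AC^{1/2}$. Since $C^{1/2}$ has dense range, the largest eigenvalue $\lambda$ of $S$ is positive. Generalized eigenvectors of $L$ for $\lambda$ lie in $C^{1/2}H$. They are eigenvectors, because $LC^{1/2}=C^{1/2}S$ and $C^{1/2}$ is injective. Thus the Riesz projection $\Pi$ of $L$ at $\lambda$ satisfies $L\Pi=\lambda\Pi$.

Choose $\theta\in(0,\lambda)$ above the rest of the spectrum of $L$. For $\epsilon_0>0$ define the bounded quadratic form

$$q(x)=\|\Pi x\|^2-\epsilon_0\int_0^\infty e^{-2\theta t}\|e^{tL}(I-\Pi)x\|^2dt .$$

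Differentiating $q(e^{tL}x)$ at $t=0$ gives

$$q'(x)Lx=2\theta q(x)+2(\lambda-\theta)\|\Pi x\|^2+\epsilon_0\|(I-\Pi)x\|^2 .$$

Nondegeneracy gives $\int\|\Pi\xi\|^2dQ>0$. Hence, for small $\epsilon_0$ and some $\alpha>0$,

$$q'(x)Lx\ge2\theta q(x)+2\alpha\|x\|^2,\qquad \int q\,dQ\ge\alpha . \tag{14}$$

By (8),

$$d_k'(x)v=-h_k\int\psi'\big(f(x+c_k\xi)-f(x)\big)\,\big(\nabla f(x+c_k\xi)-\nabla f(x),v\big)\,\xi\,Q(d\xi).$$

Since $\psi'$ and $f''$ are continuous, $d_k'(x)/a_k\to L$ in operator norm as $x\to0$ and $k\to\infty$. Also $d_k(x)=O(a_k)=o(h_k)$ uniformly near the origin. By (14), there are a ball $\mathcal O$ about the origin and an index $n_0$ such that, for $x,x'\in\mathcal O$ and $k\ge n_0$,

$$q\big(x-x'+d_k(x)-d_k(x')\big)\ge(1+2\theta a_k)\,q(x-x')+\alpha a_k\|x-x'\|^2,\qquad |q(d_k(x))|\le\tfrac12\alpha h_k^2 . \tag{15}$$

We also take $n_0$ so large that $1/k\le a_k\le1$ for $k\ge n_0$. The sequence $\nu_k=h_k^2/a_k$ is decreasing.

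Start two independent copies $X_k,X_k'$ of (4) from one point of $\mathcal O$ at a time $n\ge n_0$. Put $\Delta_k=X_k-X_k'$, and let $\tau$ be the first time either copy leaves $\mathcal O$. The sign in (4) is almost surely nonzero, so

$$\mathsf E_kq(\zeta_k)=h_k^2\int q\,dQ-q(d_k(X_k)).$$

For $k<\tau$, relations (14) and (15) therefore give

$$q(\Delta_{k+1})=(1+2\theta a_k)\,q(\Delta_k)+U_k+M_k,\qquad U_k\ge\alpha\big(a_k\|\Delta_k\|^2+h_k^2\big),$$

where $U_k$ is determined by the past and $\mathsf E_kM_k=0$. Moreover $|M_k|\le\mathrm{const}\,(h_k\|\Delta_k\|+h_k^2)$. Hence $\mathsf E_kM_k^2\le K_1\nu_nU_k$, with $K_1$ independent of $n$ and of the starting point.

Put $U_k=M_k=0$ for $k\ge\tau$, and

$$T_j=\prod_{k=n}^j(1+2\theta a_k),\qquad \bar U_j=\sum_{k=n}^j\frac{U_k}{T_k},\qquad \bar M_j=\sum_{k=n}^j\frac{M_k}{T_k}.$$

The sum of conditional variances of the martingale $\bar M$ satisfies $\langle\bar M\rangle_j\le K_1\nu_n\bar U_j$.

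Suppose that $\tau=\infty$. Then $\bar U_j+\bar M_j=q(\Delta_{j+1})/T_j\to0$. For $n\le k\le n+1/a_n$ we have $h_k\ge h_n/2$ and $T_k\le e^{4\theta}$. Hence $\bar U_j\ge\alpha_1\nu_n$ for large $j$, where $\alpha_1=\alpha e^{-4\theta}/4$. It follows that, for large $j$,

$$-\bar M_j\ge\tfrac34\bar U_j\ge\frac{\langle\bar M\rangle_j}{2K_1\nu_n}+\frac{\alpha_1\nu_n}{4}.$$

The Dubins–Savage inequality <sup>(15)</sup> states that a square-integrable martingale $M$ starting at zero satisfies

$$\mathsf P\{M_j\ge s\langle M\rangle_j+b\ \text{ for some } j\}\le(1+sb)^{-1},\qquad s,b>0 .$$

Thus $\mathsf P\{\tau=\infty\}\le\pi_0^2$, where $\pi_0=(1+\alpha_1/(8K_1))^{-1/2}<1$. By independence, one copy stays in $\mathcal O$ forever with probability at most $\pi_0$.

For the original process, the event $\{X_k\in\mathcal O\text{ for all }k\ge j\}$ consequently has conditional probability at most $\pi_0$ at every time $n\ge\max(j,n_0)$. By Lévy's zero–one law it has probability zero. This holds for each $j$, so $\mathsf P\{X_n\to0\}=0$.

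The Hessian at the limit of $X_n$ is therefore almost surely nonnegative. Being invertible, it is positive definite. Theorem 2 is proved.

**6°.** We prove Theorem 3. The process will be kept near a bounded curve of infinite length. Along this curve the gradient is large, but it points almost entirely in directions that $Q$ explores too slowly. Bounded tubes of infinite length are familiar from counterexamples to Rolle's theorem <sup>(16)</sup>, and hiding information in unexplored directions is familiar from complexity lower bounds <sup>(17)</sup>.

*The functional.* Split an orthonormal eigenbasis of $C$ into two infinite parts, spanning $H_1$ and $H_2$. Choose a curve $\gamma:\mathbb R\to H_1$ with

$$(\gamma(s),\gamma(t))=e^{-(s-t)^2/2}.$$

For instance, take an isometric image of the translates of $(2/\pi)^{1/4}e^{-x^2}$ in $L^2(\mathbb R)$. Each derivative of $\gamma$ has constant norm, with $\|\gamma\|=\|\gamma'\|=1$ and $\|\gamma''\|=\sqrt3$.

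Let $\rho=1/100$, and let $\ell(z)$ be the distance from $z\in H_1$ to the curve. Suppose $\ell(z)<5\rho$. The parameters $t$ with $\|z-\gamma(t)\|<5\rho$ lie in a bounded interval on which $\|z-\gamma(t)\|\le15\rho$. On this interval the second derivative of $\frac12\|z-\gamma(t)\|^2$ is $1-(z-\gamma,\gamma'')\in[\frac12,\frac32]$. So the nearest point $\gamma(t(z))$ is unique. By the implicit function theorem, $t(z)$ is smooth with bounded derivatives in this tube, and

$$\nabla t=\frac{\gamma'(t)}{1-(z-\gamma(t),\gamma''(t))},\qquad \nabla\ell^2=2(z-\gamma(t))\perp\gamma'(t).$$

Put $\varphi(t)=\rho^2/(1+e^t)$ and $F(z)=4+\ell(z)^2+\varphi(t(z))$. At $t=t(z)$ we have

$$(\nabla F(z),\gamma'(t))\le-\tfrac12|\varphi'(t)|<0 . \tag{16}$$

Take a smooth $\vartheta$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\vartheta(t-k)^2=1$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,9\rho^2]$ and to zero beyond $16\rho^2$. Let $e_k$, $k\in\mathbb Z$, be distinct basis vectors of $H_2$, with $Ce_k=\lambda_ke_k$. These vectors and a number $\Lambda\ge2$ will be chosen below. Define

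$$\Psi(z)=\chi(\ell(z)^2)\,\big(F(z)-\|z\|^2\big)^{1/2}\sum_k\vartheta(t(z)-k)\,e_k$$

in the tube, and $\Psi=0$ outside it. Then $\|\Psi\|\le3$, and the derivatives of $\Psi$ have bounds independent of the choice of the $e_k$.

For $x\in H$ write $\gamma(0)+x/\Lambda=z+w$ with $z\in H_1$ and $w\in H_2$. Put

$$f_0(z,w)=\|z\|^2+\|w-\Psi(z)\|^2,\qquad f(x)=\Lambda\big(1+f_0(z,w)\big)^{1/2}.$$

We have $f_0=\|\Phi\|^2$, where $\Phi(z,w)=(z,w-\Psi(z))$. The map $\Phi$ is a diffeomorphism equal to the identity near the origin, and both it and its inverse have bounded derivatives. Also

$$\nabla f=(\Phi')^*\Phi\,\big/\,(1+\|\Phi\|^2)^{1/2}.$$

Hence $f$ is coercive and satisfies (7) with $X^*=-\Lambda\gamma(0)$, and $f''(X^*)=I/\Lambda$. Furthermore $\|\nabla f\|\le R$ and $\|f''\|\le K=K_0/\Lambda$, where $R$ and $K_0$ depend on neither $\Lambda$ nor the $e_k$. For $\ell(z)\le3\rho$,

$$f_0(z,w)=F(z)+\|w\|^2-2(w,\Psi(z)). \tag{17}$$

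*The trap.* Only indices with $|t(z)-k|\le1$ contribute to $\Psi(z)$. So there are numbers $\eta_k>0$, independent of $\Lambda$ and of the choice of the $e_k$, with the following property. If $\ell(z)\le3\rho$ and $|(w,e_k)|\le\eta_k$ for all $k$, then

$$|(w,\Psi(z))|\le\rho^2/4,\qquad \|\nabla_z(w,\Psi(z))\|\le|\varphi'(t(z))|/8 . \tag{18}$$

Let $\Gamma$ be the set of $x$ for which

$$\ell(z)<2\rho,\qquad \|w\|<2\rho,\qquad |(w,e_k)|\le\eta_k\ \text{ for all }k .$$

On $\Gamma$ we have $\|x-X^*\|\ge\Lambda\|z\|\ge1$. It therefore suffices to keep the process in $\Gamma$.

On $\Gamma$ we also have $(1+f_0)^{1/2}\le3$, so (16)–(18) give $|(\nabla f,\gamma'(t))|\ge|\varphi'(t)|/24$ at $t=t(z)$. Consequently

$$\|C^{1/2}\nabla f(x)\|\ge b_k\quad\text{for }x\in\Gamma,\ |t(z)-k|\le1, \tag{19}$$

where

$$b_k=\inf\big\{\|C^{1/2}G\|:\ \|G\|\le R,\ \ |(G,\gamma'(t))|\ge|\varphi'(t)|/24\ \text{ for some }t\in[k-1,k+1]\big\}.$$

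Here $b_k>0$. Indeed, a bounded sequence with $C^{1/2}G_j\to0$ tends weakly to zero, hence uniformly on the compact set $\gamma'([k-1,k+1])$. The numbers $b_k$ do not depend on the choice of the vectors $e_j$.

*Choice of $\Lambda$.* Let $z_n,w_n$ correspond to $X_n$. The martingale $\sum_j[f(X_{j+1})-\mathsf E_jf(X_{j+1})]$ has increments bounded by $2Rh_j$. By Kolmogorov's inequality there is a number $R_1$, independent of $\Lambda$ and the $e_k$, such that with probability at least $1-\varepsilon/3$ neither $\|X_1\|$ nor the supremum of this martingale exceeds $R_1$.

For large $\Lambda$ we have $\sum\beta_n\le1$. On the event just described, (11) then gives

$$f(X_n)\le f(0)+RR_1+R_1+1,\qquad f(0)=\Lambda(5+\rho^2/2)^{1/2}.$$

Fix $\Lambda>\max(R_1,h)/\rho$ so large that this bound implies

$$f_0(z_n,w_n)\le4+\rho^2\quad\text{for all }n. \tag{20}$$

By (11) and (12), the expectation of $\sum a_ng_n^2$ on $\{\|X_1\|\le R_1\}$ has a bound independent of the $e_k$. So there is a number $B$, also independent of them, such that with probability at least $1-2\varepsilon/3$ we have $\|X_1\|\le R_1$, inequality (20), and

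$$\sum a_ng_n^2\le B. \tag{21}$$

We work on this event from now on.

*Choice of the $e_k$.* Let $\tau$ be the first $n$ with $X_n\notin\Gamma$. Fix $k$, require $\lambda_ka_1\le1$, and put $v_n=(X_n,e_k)=\Lambda(w_n,e_k)$. For $n<\tau$, relations (8) and (10) give

$$v_{n+1}=(1-\alpha_n)v_n+(\zeta_n,e_k)+\lambda_ka_n\varkappa_n(\Psi(z_n),e_k)+\lambda_k^{1/2}a_n\epsilon_n, \tag{22}$$

where

$$\varkappa_n=(1+f_0(z_n,w_n))^{-1/2}\in[\tfrac13,1],\qquad \alpha_n=\lambda_ka_n\varkappa_n/\Lambda\in[0,1],\qquad |\epsilon_n|\le Kc_n/2+\omega_ng_n .$$

When (22) is iterated, the terms of step $j$ receive the weights $\pi_j=\prod_{j<i\le n}(1-\alpha_i)$. These lie in $[0,1]$ and increase with $j$. They satisfy $\sum_j\pi_j\alpha_j\le1$, whence $\lambda_k\sum_j\pi_ja_j\le3\Lambda$.

We estimate the terms containing $\zeta_j$ by Abel summation. For those containing $\Psi$ we use (21) and the bound $|(\Psi(z_j),e_k)|\le3g_j^2/b_k^2$, which follows from (19). We split the terms containing $\epsilon_j$ at an index $N$ and apply the Cauchy–Schwarz inequality to the tail. For all $n<\tau$ this gives

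$$\begin{aligned}|v_{n+1}|\le{}&\Big[\,|(X_1,e_k)|+2\sup_i\Big|\sum_{j\le i}(\zeta_j,e_k)\Big|\,\Big]+\Big[\,\frac{3\lambda_kB}{b_k^2}+\lambda_k^{1/2}\sum_{j<N}a_j(Kc_j+R)\Big]\\&+\Big[\,3\Lambda\Big(K^2\sum_{j\ge N}a_jc_j^2+2B\omega_N^2\Big)\Big]^{1/2}.\end{aligned}$$

Choose $N$, depending on $k$, so that the last term is at most $\eta_k/3$. Now let $e_k$ run out along the basis of $H_2$. Then $\lambda_k\to0$, so the second bracket tends to zero. The first bracket tends to zero in probability, uniformly in the choice of the other vectors. This is because $(X_1,e_k)\to0$ and the martingale has variance at most $\lambda_k\sum h_j^2$, whatever $f$ is.

We may thus choose distinct $e_k$ so that each bracket is at most $\eta_k/3$ outside an event of probability $2^{-|k|}\varepsilon/9$. These probabilities sum to $\varepsilon/3$. Hence, with probability at least $1-\varepsilon$, we have (20), $X_1\in\Gamma$, and $|(w_n,e_k)|\le\eta_k$ for all $k$ and all finite $n\le\tau$.

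Suppose that $\tau<\infty$ on this event. A step moves $z$ by less than $\rho$, so $\ell(z_\tau)<3\rho$. By (17), (18) and (20),

$$4+\ell(z_\tau)^2+\|w_\tau\|^2-\rho^2/2\le4+\rho^2 .$$

Both $\ell(z_\tau)$ and $\|w_\tau\|$ are therefore less than $2\rho$. This means that $X_\tau\in\Gamma$, a contradiction. Theorem 3 is proved.

**7°.** The Lemma does not use the particular form of (4). Consider any process $X_{n+1}=X_n+s_n\xi_n$, where $s_n$ is a measurable function of the past and of $\xi_n$, and where for some constant $\alpha>0$

$$f(X_n)-f(X_{n+1})\ge\alpha\big[s_n^2+(\nabla f(X_n),\xi_n)^2\big]. \tag{23}$$

Conditionally on $X_1$, the series $\sum\mathsf Es_n^2$ and $\sum\mathsf Eg_n^2$ converge. The Lemma applies with $a_n=1$, $d_n=\mathsf E_n(s_n\xi_n)$ and $\sigma_n^2=\mathsf E_ns_n^2$, and the argument of 4° is unchanged. Thus Theorem 1 holds for such a process. So does Theorem 2, with "stationary point" in place of "point of strict local minimum".

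Condition (23) holds for $s_n=-s\,(\nabla f(X_n),\xi_n)$ with a constant $0<s<2/K$. If $f$ is strongly convex, it also holds for exact minimization along $\xi_n$. In that case $X_n$ converges in norm to the minimum with probability one, for every nondegenerate $Q$.

We leave open whether, in Theorem 1(b), the whole sequence must approach the set of stationary points when these are degenerate.

### CITED LITERATURE

<sup>1</sup> E. M. Vaisbord, D. B. Yudin, Stochastic approximation for multiextremal problems in Hilbert space, *Dokl. Akad. Nauk SSSR* (1968).

<sup>2</sup> F. E. Browder, *Bull. Amer. Math. Soc. (N.S.)*, **9**, 1 (1983).

<sup>3</sup> L. Goldstein, *J. Theoret. Probab.*, **1**, 189 (1988).

<sup>4</sup> M. Griebel, P. Oswald, Stochastic subspace correction in Hilbert space, arXiv:1712.02111 (2017).

<sup>5</sup> R. Berthier, F. Bach, P. Gaillard, *NeurIPS* (2020); arXiv:2006.08212.

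<sup>6</sup> B. Dai et al., Scalable kernel methods via doubly stochastic gradients, *NIPS* (2014).

<sup>7</sup> I. E. H. Yen, T.-W. Lin, S.-D. Lin, P. Ravikumar, I. S. Dhillon, *NIPS*, 2456 (2014).

<sup>8</sup> C. Peixoto, D. Csillag, B. F. P. da Costa, Y. F. Saporito, Random gradient-free optimization in infinite dimensional spaces, arXiv:2512.20566 (2025).

<sup>9</sup> H. Huang, H. Kouhkouh, A derivative-free particle method for optimization in Hilbert spaces, arXiv:2605.31565 (2026).

<sup>10</sup> S. Smale, *Amer. J. Math.*, **87**, 861 (1965).

<sup>11</sup> L. K. Jones, *Ann. Statist.*, **15**, 880 (1987).

<sup>12</sup> R. Pemantle, *Ann. Probab.*, **18**, 698 (1990).

<sup>13</sup> O. Brandière, M. Duflo, *Ann. Inst. H. Poincaré Probab. Statist.*, **32**, 395 (1996).

<sup>14</sup> C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan, How to escape saddle points efficiently, *ICML* (2017).

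<sup>15</sup> L. E. Dubins, L. J. Savage, *Proc. Nat. Acad. Sci. USA*, **53**, 274 (1965).

<sup>16</sup> D. Azagra, M. Jiménez-Sevilla, *J. Funct. Anal.*, **182**, 207 (2001).

<sup>17</sup> A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).
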